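# Trust-Based Mechanisms for Task Allocation When Execution Cannot Be Monitored

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised trust-based mechanism (GTBM) of Ramchurn et al. (2009) allocates tasks among agents who hold private valuations, costs, and opinions about each other's probability of success. It is incentive compatible, individually rational and efficient, provided that the centre learns the result of every task before it pays. We remove this hypothesis and determine how much welfare its removal costs. Our mechanisms are exactly ex-post incentive compatible and individually rational for risk-neutral agents. They use lotteries and free disposal of work, and we show that neither can be spared in general.

For arbitrary trust functions and any set of monitored requesters, we lose at most $7\sqrt{V\Delta\ln|\mathcal K|}$ in expected welfare. Here $\mathcal K$ is the set of allocations, $V$ is a known bound on total value, and $\Delta$ is a known bound on the effect of one agent's opinions on the other, unmonitored, requesters. Under full monitoring $\Delta=0$ and our mechanism is the GTBM. The bound is optimal in the worst case up to a constant factor, even for weighted-average trust. We then consider $n$ agents whose opinions are averaged equally, with independent task failures, values in $[0,1]$, a fixed number of tasks, and no monitoring. There the least possible worst-case loss is $\Omega(n^{2/3})$ and $O(n^{2/3}\log^{1/3}n)$.

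## 1. Introduction

Agents who accept tasks sometimes fail to complete them. A good allocation must therefore weigh each performer's cost against its probability of success (POS). Knowledge of this probability is usually spread over many agents, and a *trust function* combines their opinions. Since the same agents also buy and sell tasks, they may gain by distorting what they report.

Ramchurn, Mezzetti, Giovannucci, Rodriguez-Aguilar, Dash, and Jennings (2009) solved this problem for combinatorial exchanges with arbitrary trust functions. Their main result (Propositions 4–6 of their paper) is that the GTBM is incentive compatible, efficient and individually rational. The GTBM pays each agent according to the value that the other agents actually realise, so every task must be seen to succeed or fail before accounts are settled. This is often impossible. A faulty backup or a poor repair may come to light years after the invoice was paid.

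This paper extends their theorem to markets in which some or all results are unavailable to the centre. We keep incentive compatibility and individual rationality exact, in expectation over the centre's lottery and the task results, and we allow work to be performed and then discarded. Our contributions are the following.

1. For arbitrary trust functions and any set of monitored requesters, we give a mechanism with welfare loss at most $7\sqrt{V\Delta\ln|\mathcal K|}$ (Theorem 1). The public bounds $V$ and $\Delta$ measure total value and unmonitored influence. The theorem of Ramchurn et al. is the case in which everyone is monitored.

2. We construct markets with weighted-average trust in which every incentive compatible mechanism loses at least $\frac18\sqrt{V\Delta\ln|\mathcal K|}$ (Theorem 2). Without lotteries, or without free disposal, the loss need not even vanish with $\Delta$ (Proposition 4).

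3. The first bound is uninformative when all $n$ agents may request tasks and each opinion has weight $1/n$. For this case, with $M$ tasks, independent failures and values in $[0,1]$, we give a mechanism that monitors nothing and loses $O(M^{4/3}n^{2/3}\log^{1/3}n)$ (Theorem 3). A loss of $\Omega(n^{2/3})$ is unavoidable, already for $M=1$ (Theorem 4).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats arbitrary trust functions, and Section 5 treats equally weighted opinions. Section 6 discusses what remains open.

## 2. Related Work

Payments that depend on task completion were used by Porter, Ronen, Shoham, and Tennenholtz (2008) for performers who know their own POS. Ramchurn et al. (2009) added trust and multiple requesters. Zhao, Ramchurn, and Jennings (2015) allowed more general valuations and characterised, through multilinearity, when their post-execution payment rule is truthful. All of these mechanisms observe execution.

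Trust makes valuations interdependent. With multidimensional types, exact efficiency is then generally impossible if payments depend on reports alone (Jehiel & Moldovanu, 2001). Mezzetti (2004) restores it by asking agents for their realised payoffs. Bergemann et al. (2024) use an estimator of the state obtained after the allocation. Both approaches need information that arrives between allocation and payment, whereas we allow there to be none.

Other work exploits the small influence of each agent. McLean and Postlewaite (2015) obtain approximate incentive compatibility in this way. Nissim, Smorodinsky, and Tennenholtz (2012) obtain exact incentives for finite type sets when the designer can restrict how agents react to the outcome. Hashimoto (2018) obtains exact incentives and asymptotic efficiency in large markets, setting each agent's terms from the others' reports. There are also constant-factor guarantees for valuations that are submodular over one-dimensional signals (Eden, Feldman, Fiat, Goldner, & Karlin, 2019; Feldman, 2026). We know of no earlier matching bounds for finite combinatorial exchanges with private costs, valuations and opinions.

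Several of our tools are borrowed. The exponential mechanism is due to McSherry and Talwar (2007), and the entropy payments that make it truthful for private values are due to Huang and Kannan (2012). Realising scaled-down marginals by a feasible lottery follows Lavi and Swamy (2011). Excluding a random sample of agents and using their information appears in Eden et al. (2019). It also appears in Caragiannis, Christodoulou, and Protopapas (2019), whose sampling bound for impartial selection has the same order as our Theorem 3. We add a way to reconcile a different exponential mechanism for every agent, the thinning and reserve steps of Section 5, and the lower bounds.

## 3. Task Allocation with Partial Monitoring

We first recall the setting of Ramchurn et al. and add monitoring to it. We then explain why the GTBM no longer applies.

### 3.1 The Task Allocation Setting

There are $n\ge2$ agents and $M$ tasks. An *order* $\tau^{j\leftarrow i}$ asks agent $j$ to perform task $\tau$ for agent $i$. An *allocation* $K$ is a set of orders with at most one order for each task and requester. We write $K_i$ for the orders requested by $i$ and $K^i$ for those performed by $i$. An agent may play both roles. The centre chooses from a public family $\mathcal K$ of at least two allocations, one of which is $\emptyset$.

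Agent $i$ has a type $\theta_i=(v_i,c_i,\eta_i)$, each component of which ranges over a public set. The valuation $v_i\ge0$ is defined on sets of completed orders. The cost $c_i\in[0,\infty]$ is defined on sets of attempted orders. Both vanish on $\emptyset$. The component $\eta_i$ holds $i$'s opinions (its EQOS vector, in the terminology of Ramchurn et al.).

If a set $A$ of orders is carried out for $i$, then exactly the subset $A'$ is completed with probability $tr_i(A'\mid A,\eta)$. The trust functions $tr_i$ are public and arbitrary. We put $c_i(K)=c_i(K^i)$ and

$$
\bar v_i(A,\eta)=\sum_{A'\subseteq A}v_i(A')\,tr_i(A'\mid A,\eta),\qquad
\mathrm{OPT}(\theta)=\max_{K\in\mathcal K}\sum_i\big[\bar v_i(K_i,\eta)-c_i(K)\big].
$$

Like the integer program of Ramchurn et al. (their constraint (29)), we allow work that nobody receives.

**Definition 1. Outcome with free disposal.** An outcome gives each agent $i$ a *workload* $Y_i\in\{K^i:K\in\mathcal K\}$ and a *delivered set* $A_i$ of orders requested by $i$. Every delivered order must lie in its performer's workload, and $\bigcup_iA_i$ must be contained in a member of $\mathcal K$. Other work is discarded. If $i$'s expected payment is $r_i$, its expected utility is $\bar v_i(A_i,\eta)-c_i(Y_i)+r_i$.

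Delivery is decided before execution, and a delivered order may still fail.

**Definition 2. Monitoring.** There is a public set $O$ of *monitored* requesters. A mechanism maps reported types to a lottery over outcomes. Payments may depend on the reports, on the centre's random choices, and on which of the orders delivered to members of $O$ are completed. They may depend on nothing else.

We assume throughout that mechanisms are measurable and have finite expected payments.

**Definition 3. Desiderata.** A mechanism is *incentive compatible* if, at every type profile, a truthful report maximises each agent's expected utility when the others report truthfully. It is *individually rational* if that utility is always non-negative. Its *loss* is the supremum over $\theta$ of

$$
\mathrm{OPT}(\theta)-\mathbb E\sum_i\big[\bar v_i(A_i,\eta)-c_i(Y_i)\big].
$$

This is the ex-post incentive compatibility of Ramchurn et al. It imposes the same inequalities as their dominant-strategy version, in which an agent evaluates trust at the others' reported opinions. Note that the loss includes the cost of discarded work.

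**Definition 4. Value and influence bounds.** The public numbers $V>0$ and $\Delta\ge0$ satisfy

$$
\sum_j\bar v_j(K_j,\eta)\le V,\qquad
\Big|\sum_{j\notin O\cup\{i\}}\big[\bar v_j(K_j,\eta)-\bar v_j(K_j,\eta')\big]\Big|\le\Delta
$$

for all admissible types, all $K\in\mathcal K$, all $i$, and all $\eta,\eta'$ that differ only in $i$'s opinions.

If everyone is monitored, the second sum is empty and we may take $\Delta=0$.

### 3.2 Failure of the GTBM

The GTBM chooses an optimal allocation. It pays agent $i$ the realised values of the others, less their costs, less a term independent of $i$'s report.

**Example 1.** *A film archive buys long-term storage from one of several data centres, and trusts each according to the average of their opinions about it. It will learn whether the storage worked only when it restores a film, long after paying.*

Here the realised value is unavailable. If we replace it by the expected value computed from the reports, every data centre raises its own payment by praising the winner. If we compute each agent's payment without its own opinions but keep the efficient allocation rule, an agent can use those opinions to win or avoid work at the given price.

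An agent's opinions about unmonitored orders of others must therefore be kept out of its allocation as well as its payment. Different agents' allocations are then computed from different data, and they need not fit together. The next section resolves this conflict.

## 4. The Partially Monitored Trust-Based Mechanism

We give each agent a *personal lottery* over allocations, designed to make that agent truthful. When the personal lotteries are close to one another, a little discarded work lets the centre honour all of them at once.

### 4.1 Reconciling Personal Lotteries

Let $t>0$, and let $F:\mathcal K\to[-\infty,\infty)$ satisfy $F(\emptyset)=0$. Write $G_F$ for the distribution proportional to $e^{F(K)/t}$, and $\mathrm{Ent}$ for entropy in natural units. The following is standard.

**Lemma 1.** *The distribution $G_F$ maximises $\mathbb E_\pi F+t\,\mathrm{Ent}(\pi)$ over distributions $\pi$ on $\mathcal K$. The maximum is $t\ln\sum_Ke^{F(K)/t}\ge\max F\ge0$. In particular, $\mathbb E_{G_F}F\ge\max F-t\ln|\mathcal K|$.*

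*Proof.* The objective equals $t\ln\sum_Ke^{F(K)/t}-t\,\mathrm{KL}(\pi\,\|\,G_F)$, and entropy is at most $\ln|\mathcal K|$. □

Given positive numbers $V,\Delta$ and $\Lambda\ge\ln|\mathcal K|$, set

$$
x=\sqrt{\Delta\Lambda/V},\qquad t=2\Delta/x,\qquad\beta=e^{-x},\qquad\gamma=\beta^2. \tag{1}
$$

Thus $t\Lambda=2xV$. Let $a_i:\mathcal K\to[0,\infty)$ satisfy $a_i(\emptyset)=0$ and $\sum_ia_i\le V$, and put $F=\sum_i(\gamma a_i-c_i)$. For each $i$, let $F^i$ be $F$ plus a function that vanishes at $\emptyset$ and has absolute value at most $\Delta$. Put $\pi=G_F$ and $\pi^i=G_{F^i}$.

The *reconciliation procedure* has two branches.

- With probability $\beta$, draw $K\sim\pi$ and give every agent $i$ the workload $K^i$. With probability $\beta\pi^i(K)/\pi(K)$, *serve $i$ under $K$*, that is, deliver $K_i$. Otherwise deliver nothing to $i$.
- With probability $1-\beta$, deliver nothing. For each $i$ separately, draw $K$ from $(\pi^i-\beta\pi)/(1-\beta)$ and give $i$ the workload $K^i$.

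**Lemma 2.** *The procedure is well defined and always produces an outcome. Moreover:*

*(a) agent $i$'s workload is distributed as $K^i$ with $K\sim\pi^i$;*

*(b) agent $i$ is served under $K$ with probability $\gamma\pi^i(K)$;*

*(c) if $x\le1/7$, then $\sum_i\mathbb E_{\pi^i}[\gamma a_i-c_i]\ge\max_K\sum_i[a_i(K)-c_i(K)]-7xV$.*

*Proof.* Replacing $F$ by $F^i$ changes each weight $e^{F(K)/t}$, and also their sum, by a factor of at most $e^{\Delta/t}$ in either direction. Hence

$$
\beta\pi\le\pi^i\le\pi/\beta. \tag{2}
$$

So all the probabilities used are valid. Deliveries occur only in the first branch, where all of $K$ is performed. Parts (a) and (b) follow by adding the two branches.

For (c), let $a=\mathbb E_\pi\sum_ia_i\le V$ and $c=\mathbb E_\pi\sum_ic_i$. By (2), the left side is at least

$$
\beta\gamma a-c/\beta=\beta^{-1}\,\mathbb E_\pi F-\beta(1-\gamma)a .
$$

Lemma 1 and $\max F\ge0$ give $\beta^{-1}\mathbb E_\pi F\ge\max F-t\Lambda/\beta$. Also, $\max F\ge\max_K\sum_i[a_i-c_i]-(1-\gamma)V$. Since $1-\gamma\le2x$, the total shortfall is at most $4xV+2xVe^{1/7}\le7xV$. □

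### 4.2 The Allocation Rule and Payment Scheme

Take $V,\Delta$ from Definition 4 and $\Lambda=\ln|\mathcal K|$. If $x>1/7$, the centre allocates and pays nothing. This is incentive compatible and individually rational, and it loses at most $V\le7xV$.

Suppose now that $0<x\le1/7$. Fix a default opinion for each agent, and let $\eta^{[i]}$ be $\eta$ with $i$'s opinions replaced by the default. All quantities below are computed from the reports.

1. The centre sets $a_i(K)=\bar v_i(K_i,\eta)$ and

$$
F^i(K)=\gamma\sum_{j\in O\cup\{i\}}\bar v_j(K_j,\eta)+\gamma\sum_{j\notin O\cup\{i\}}\bar v_j(K_j,\eta^{[i]})-\sum_jc_j(K). \tag{3}
$$

By Definition 4, these functions meet the requirements of Section 4.1.

2. It runs the reconciliation procedure, and the agents attempt their workloads.

3. For $j\in O\setminus\{i\}$, if $j$ was served under $K$ and the completed set was $A'$, let $R_{ij}=v_j(A')\,\pi^i(K)/\pi^j(K)$. If $j$ was not served, let $R_{ij}=0$. The centre pays

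$$
r_i=\sum_{j\in O\setminus\{i\}}R_{ij}
+\mathbb E_{K\sim\pi^i}\Big[\gamma\!\!\sum_{j\notin O\cup\{i\}}\!\!\bar v_j(K_j,\eta^{[i]})-\sum_{j\ne i}c_j(K)\Big]
+t\,\mathrm{Ent}(\pi^i)-B_i. \tag{4}
$$

Here, with $\mathcal K_{-i}$ the set of allocations that do not involve $i$,

$$
B_i=\inf_{\eta_i}\;t\ln\sum_{K\in\mathcal K_{-i}}e^{F^i(K)/t}. \tag{5}
$$

This term is independent of $i$'s report.

If $\Delta=0$, we take $t=0$ and $\beta=\gamma=1$. All the $F^i$ then equal the expected welfare. We let $\pi$ and every $\pi^i$ be the point mass at one maximiser, and replace the expression under the infimum in (5) by $\max_{K\in\mathcal K_{-i}}F^i(K)$. When everyone is monitored, this is exactly the GTBM with the payments in Equation (22) of Ramchurn et al.

### 4.3 Economic Properties

**Proposition 1.** *The mechanism is incentive compatible.*

*Proof.* Let the other agents be truthful, and let $\hat\pi^1,\dots,\hat\pi^n$ be the personal lotteries produced by an arbitrary report of $i$. From now on $\eta$ and $F^i$ refer to the true types.

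By Lemma 2(a,b), agent $i$'s expected value less cost is $\mathbb E_{\hat\pi^i}[\gamma\bar v_i(K_i,\eta)-c_i(K)]$. Task results follow the true opinions, so for $j\in O\setminus\{i\}$,

$$
\mathbb E R_{ij}=\sum_{K}\gamma\hat\pi^j(K)\,\frac{\hat\pi^i(K)}{\hat\pi^j(K)}\,\bar v_j(K_j,\eta)=\mathbb E_{\hat\pi^i}\big[\gamma\bar v_j(K_j,\eta)\big].
$$

The sum is over the common support of the personal lotteries. The bracket in (4) does not depend on $i$'s report. Therefore $i$'s expected utility is

$$
\mathbb E_{\hat\pi^i}F^i+t\,\mathrm{Ent}(\hat\pi^i)-B_i. \tag{6}
$$

The report enters only through $\hat\pi^i$. A truthful report gives $\hat\pi^i=G_{F^i}$, which is optimal by Lemma 1. For $t=0$ it gives a point mass at a maximiser of $F^i$, which is also optimal. □

**Proposition 2.** *The mechanism is individually rational.*

*Proof.* Under truthful reports, (6) equals $t\ln\sum_{K\in\mathcal K}e^{F^i(K)/t}-B_i$. This is non-negative by (5), because $\mathcal K_{-i}\subseteq\mathcal K$. For $t=0$ the same argument applies to the maxima. □

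**Proposition 3.** *The mechanism has loss at most $7xV$.*

*Proof.* By Lemma 2(a,b), the expected welfare is $\sum_i\mathbb E_{\pi^i}[\gamma a_i-c_i]$. Apply Lemma 2(c). For $\Delta=0$ the chosen allocation is optimal. □

Together these give the first main result.

**Theorem 1.** *Assume free disposal and public bounds $V,\Delta$ as in Definition 4. For arbitrary trust functions and any set of monitored requesters, there is an incentive compatible and individually rational randomised mechanism with loss at most*

$$
7\sqrt{V\Delta\ln|\mathcal K|}.
$$

*If $\Delta=0$, it is deterministic and efficient and discards no work.*

When $O=\emptyset$, all payments can be made before work begins. The utility of an agent who values no task then involves nobody's true opinions. For such an agent, truth-telling is dominant whether or not it believes the others' reports.

### 4.4 The Loss Cannot Be Reduced

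Our lower bounds use groups of agents who hold information about a decision and are also affected by it.

**Definition 5. Panel.** A *panel* is a set of $4q$ agents who perform no work. Each requests one order that is certain to succeed, and has opinions determined by a bit $b_i\in\{-1,+1\}$. We draw its types as follows, independently of all other types:

- The values $v_i$ are independent and uniform on a non-degenerate interval.
- Independently of the values, $k$ is uniform on $\{q,\dots,3q\}$, and a uniformly random set of $k$ members has bit $+1$.

Put $u=(k-2q)/q$. Then $\sum_ib_i=2qu$, and $u$ is symmetric on $[-1,1]$ with $\mathbb E|u|\ge1/2$ and $\mathbb Eu^2\ge1/3$.

**Lemma 3.** *Let $O=\emptyset$ and fix an incentive compatible mechanism. Attach a sign $\sigma$ to each outcome, so that panel orders are delivered only if $\sigma=+1$. Let $D$ be the expectation of the number of unserved panel members times $\mathbf 1[\sigma=+1]$. Then:*

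*(a) for almost all values, no member's probability of being served depends on its own bit;*

*(b) for $\phi(u)=|u|$ and for $\phi(u)=u^2$,*

$$
\mathbb E\big[\phi(u)\mathbf 1[\sigma u>0]\big]\le\tfrac12(1+3D)\,\mathbb E\phi(u).
$$

*Proof.* Fix the other agents' types, and let $y_i(v,b)$ be the probability that member $i$ is served. Its utility is its value times this probability, plus a payment that depends only on the reports. Adding the two incentive constraints between $(v,b)$ and $(v',b')$ gives $y_i(v,b)\le y_i(v',b')$ whenever $v<v'$. So the intervals between $y_i(v,-1)$ and $y_i(v,+1)$ have disjoint interiors for different $v$, and only countably many are non-degenerate. Fubini's theorem gives (a).

Fix values as in (a) and all types outside the panel. Let $P$ be the set of members with bit $+1$, and let $z(P)$ be the probability that $\sigma=+1$. For $i\in P$ we have $z(P\setminus\{i\})\ge y_i(P\setminus\{i\})=y_i(P)$, so

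$$
z(P)-z(P\setminus\{i\})\le z(P)-y_i(P).
$$

The right side is the probability that $\sigma=+1$ and $i$ is unserved.

Take $P$ uniform of size $k>q$ and $i$ uniform in $P$. Then $P\setminus\{i\}$ is uniform of size $k-1$. Averaging also over the remaining types gives

$$
\Pr[\sigma=+1\mid k]-\Pr[\sigma=+1\mid k-1]\le D_k/k\le D_k/q,
$$

where $D_k\ge0$ is the quantity $D$ conditioned on $k$. Now $\sum_kD_k=(2q+1)D\le3qD$. Summing, we obtain for every $a>0$ in the support of $u$

$$
\Pr[\sigma=+1\mid u=a]+\Pr[\sigma=-1\mid u=-a]\le1+3D.
$$

Multiply by $\phi(a)\Pr[u=a]$ and sum over $a>0$ to get (b). □

**Theorem 2.** *For all integers $m,q\ge1$ there is a market with one task, weighted-average trust (with weights depending on the performer), $O=\emptyset$, $V=2m$, $\Delta=1/(6q^2)$ and $|\mathcal K|=3^m$, in which every incentive compatible mechanism has loss at least $\frac18\sqrt{V\Delta\ln|\mathcal K|}$.*

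*Proof.* Fix a weight $w\le1/(4q)$ and a small $\varepsilon>0$. A *block* has one performer, who has zero cost and three possible workloads: $\emptyset$, $K^+$ and $K^-$.

- $K^+$ contains the orders of a panel with values in $[(1-\varepsilon)/(4q),\,1/(4q)]$, and the order of a client $+$ with value 1.
- $K^-$ contains a certain order of value 1 for a further agent, and the order of a client $-$ with value 1.

Trust in this performer gives weight $w$ to each panel member and weight $1-4qw$ to the performer. All of them rate the certain orders at 1. The performer rates both clients' orders at $1/2$, and member $i$ rates the order of client $\pm$ at $(1\pm b_i)/2$. That order therefore succeeds with probability $\frac12\pm wqu$. Only the panel's types vary.

Let $\sigma=+1$ if the workload is $K^+$, and $\sigma=-1$ otherwise. The optimal welfare of the block is at least $\frac32-\varepsilon+wq|u|$. The mechanism's expected welfare in the block is at most $\frac32+wq\,\mathbb E[\sigma u]-D/(4q)$. Lemma 3(b) gives $\mathbb E[\sigma u]\le\min(1,3D)\,\mathbb E|u|$. So the expected loss in the block is at least

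$$
\frac{wq}{2}\max(0,1-3D)+\frac{D}{4q}-\varepsilon\;\ge\;\min\Big(\frac{wq}{2},\frac1{12q}\Big)-\varepsilon. \tag{7}
$$

Take $m$ disjoint blocks with independent types, let $\mathcal K$ consist of all combinations of their workloads, and set $w=1/(6q^2)$. Then $V=2m$ and $\Delta=w$ are valid bounds. Lemma 3 applies to every block, so the loss is at least $m/(12q)-m\varepsilon$. Since $\sqrt{V\Delta\ln|\mathcal K|}=(m/q)\sqrt{(\ln3)/3}<0.61\,m/q$, a small enough $\varepsilon$ proves the claim. □

Values can be rescaled. These markets therefore cover, up to constant factors, every $V$, every $\ln|\mathcal K|$, and every positive $\Delta\le V/\ln|\mathcal K|$. The same block shows that both devices used in Theorem 1 are needed.

**Proposition 4.** *There are markets with $O=\emptyset$, $V=2$, $|\mathcal K|=3$ and arbitrarily small $\Delta$ in which an incentive compatible mechanism has loss at least $1/9$ if it never discards work, or if it is deterministic.*

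*Proof.* Take one block with $w=\Delta=1/(4q)$ and $\varepsilon=1/100$. If no work is discarded, then $D=0$, and the left side of (7) is $1/8-\varepsilon>1/9$.

Now suppose a deterministic mechanism has loss below $1/9$, and fix values as in Lemma 3(a). Choosing the wrong sign at $u=\pm1$ costs at least $1/2-\varepsilon$, so $\sigma=u$ there. Whenever $\sigma=+1$, fewer than $q$ members are unserved, since otherwise the loss is at least $1/4-\varepsilon$.

Start at $u=1$. While $k>q$, some served member has bit $+1$. Flipping that bit leaves the member served, so $\sigma$ stays $+1$. We reach $u=-1$ with $\sigma=+1$, a contradiction. □

## 5. Large Markets with Equally Weighted Opinions

We now turn to the standard trust model. It combines the averaging in Example 8 of Ramchurn et al. with the independent failures of their Equation (24).

**Definition 6. Averaging market.** In an averaging market, $\mathcal K$ contains all allocations, valuations take values in $[0,1]$, costs are arbitrary, and $O=\emptyset$. Each agent $l$ has an opinion $\eta_l(e)\in[0,1]$ about each order $e$. Delivered orders succeed independently, with probabilities $p_e=\frac1n\sum_l\eta_l(e)$.

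A requester has at most $M$ orders. Changing each of their probabilities by at most $\delta$ therefore changes its expected value by at most $M\delta$. So we may take $V=n$ and $\Delta=M$. However, $\ln|\mathcal K|=nM\ln(n+1)$, and the bound of Theorem 1 exceeds $n$. We first reduce each trader's influence, and then apply Lemma 2.

### 5.1 The Allocation Rule and Payment Scheme

Put

$$
\mu=\Big(\frac{18M\ln(n+1)}{n}\Big)^{1/3}.
$$

If $8M\mu\ge1$, the centre allocates and pays nothing. Otherwise $\mu<1/8$ and $\mu n=\mu^3n/\mu^2>9$. In that case use (1) with

$$
V=n,\qquad\Delta=\frac{2M}{\mu n},\qquad\Lambda=nM\ln(n+1),
$$

which gives $x=\mu\sqrt M/3<1/7$ and $t\le t\Lambda\le n$.

**Sampling.** Each agent joins a sample $S$ independently with probability $\mu$. Define

$$
\hat p_e=\frac1{\mu n}\sum_{l\in S}\eta_l(e),\qquad\tilde p_e=\max(0,\hat p_e-2\mu).
$$

Call $S$ *good* if $|\hat p_e-p_e|\le\mu$ for every order $e$. The sum defining $\hat p_e$ has independent terms in $[0,1]$, with total variance at most $\mu n$. By Bernstein's inequality and a union bound over the $n^2M$ orders, at every report profile

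$$
\zeta:=\Pr[S\text{ is not good}]\le2n^2Me^{-\mu^3n/3}\le\frac1{n^2(n+1)^M}. \tag{8}
$$

**Thinning.** Sampling is not enough, because a requester's true value still depends on every trader's opinions. We cancel nearly all of this dependence by discarding orders at random.

For an order $e$ requested by $i$, let $p_e^{-i}=p_e-\eta_i(e)/n$. Set $\lambda_e=0$ if $i\in S$ or $\tilde p_e=0$. Otherwise set $\lambda_e=\min(1,\tilde p_e/p_e^{-i})$, read as 1 if $p_e^{-i}=0$. To *thin* a set of orders is to keep each order $e$ independently with probability $\lambda_e$. An order is then kept and completed with probability $\rho_e=\lambda_ep_e$.

Let $a_i(K)$ be $i$'s expected value when the orders in $K_i$ succeed independently with probabilities $\rho_e$. For $i\notin S$ and $j\ne i$, let $a_j^{[i]}$ be $a_j$ recomputed with $\eta_i$ replaced by 0. On the family $\mathcal K_S$ of allocations in which no member of $S$ performs, define

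$$
F^i=\gamma a_i+\gamma\sum_{j\ne i}a_j^{[i]}-\sum_jc_j,\qquad\pi^i=G_{F^i}\qquad(i\notin S).
$$

For $i\in S$ put $F^i=F=\sum_j(\gamma a_j-c_j)$.

**Promises.** Given $S$, its members get no work, no delivery and no payment. Each $i\notin S$ is promised:

- a workload distributed as $K^i$, with $K\sim\pi^i$;
- with probability $\gamma$, a thinned copy of $K_i$, with $K\sim\pi^i$, and otherwise no delivery;
- the payment $\mathbb E_{\pi^i}\sum_{j\ne i}(\gamma a_j^{[i]}-c_j)+t\,\mathrm{Ent}(\pi^i)$.

**Lemma 4.** *If $S$ is good, then $|\rho_e-p_e|\le3\mu$ for every order requested outside $S$, and every $F^i$ differs from $F$ by at most $\Delta$.*

*Proof.* Let $e$ be requested by $j\notin S$, and let $i\notin S\cup\{j\}$. If $\tilde p_e=0$, then $p_e\le3\mu$, and $\rho_e=0$ whatever $\eta_i$ is.

Otherwise $p_e>\mu$. Write $p_e^{-ij}=p_e^{-j}-\eta_i(e)/n$. Since $\mu\ge2/n$, we have $0<\tilde p_e\le p_e-\mu\le p_e^{-ij}\le p_e^{-j}$ and $p_e^{-j}\ge\mu/2$. The cap in the definition of $\lambda_e$ thus has no effect, with or without $i$'s opinions, and

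$$
\rho_e=\tilde p_e\Big(1+\frac{\eta_j(e)}{n\,p_e^{-j}}\Big).
$$

Hence $p_e-3\mu\le\tilde p_e\le\rho_e\le p_e$. Replacing $\eta_i$ by 0 leaves $\tilde p_e$ unchanged, and changes $\rho_e$ by

$$
\frac{\tilde p_e\,\eta_j(e)\,\eta_i(e)}{n^2\,p_e^{-j}\,p_e^{-ij}}\le\frac2{\mu n^2}.
$$

Requesters in $S$ contribute zero to both $F$ and $F^i$. Summing over at most $n$ other requesters, with at most $M$ orders each, gives $\Delta$. □

So Lemma 2 realises the promises when $S$ is good. When $S$ is not good they may conflict. We cannot simply cancel them, because an agent's report affects whether $S$ is good. Instead, the missing deliveries are moved to another branch of the lottery. The mechanism runs exactly one of the following two rounds.

**The main round (probability $1-1/n$).** Draw $S$ and make the promised payments. If $S$ is good, run the reconciliation procedure on $\mathcal K_S$ and thin the deliveries. Otherwise, draw the promised workloads separately and deliver nothing.

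For a requester $h$ and a non-empty set $A$ of its orders, let $d(h,A)$ be the probability that the main round is run, $S$ is not good, and $h$'s promised delivery is $A$.

**The reserve round (probability $1/n$).** Choose uniformly one of the $n(n+1)^M$ pairs $(h,A)$, where $A$ is a set of orders for $h$ with at most one per task. Let

$$
\alpha(z)=\min\big(1,e^{(n+t\Lambda-z)/t}\big).
$$

For each performer $j$ in $A$, let $z_j$ be the least reported cost of a workload containing its orders in $A$. Independently for each $j$, assign such a cheapest workload with probability $\alpha(z_j)$. In either case pay $j$ the amount $z_j\alpha(z_j)+\int_{z_j}^\infty\alpha$, which is read as 0 if $z_j=\infty$. This is the usual single-parameter payment (Myerson, 1981). If all these workloads are assigned and $A\neq\emptyset$, deliver $A$ to $h$ with probability

$$
\frac{n^2(n+1)^M\,d(h,A)}{\prod_j\alpha(z_j)}. \tag{9}
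$$

**Lemma 5.** *The number (9) is at most 1. Over the whole mechanism, each agent receives each non-empty set with exactly $1-1/n$ times the promised probability, averaged over $S$.*

*Proof.* For any $S$, every $K\supseteq A$ has $F^h(K)\le n-\sum_jz_j$. The normalising sum of $\pi^h$ is at least 1, and there are at most $e^\Lambda$ allocations. Thus

$$
\pi^h(K\supseteq A)\le\alpha\Big(\sum_jz_j\Big)\le\prod_j\alpha(z_j),
$$

where the last step uses the superadditivity of $z\mapsto\max(0,z-n-t\Lambda)$ on $[0,\infty]$. Hence $d(h,A)\le\zeta\prod_j\alpha(z_j)$, and (8) proves the first claim. By (9), the reserve round delivers $A$ to $h$ with total probability $d(h,A)$, which is precisely what the main round omits. □

### 5.2 Economic Properties

**Theorem 3.** *In an averaging market with free disposal, this mechanism is incentive compatible and individually rational. Its loss is at most*

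$$
8M\mu n\le21\,M^{4/3}\,n^{2/3}\ln^{1/3}(n+1).
$$

*Proof.* The case $8M\mu\ge1$ is immediate, since $\mathrm{OPT}\le n$. Assume $8M\mu<1$.

*Incentives.* An agent's expected utility is determined by the law of its delivered set, the law of its workload, and its expected payment. By Lemma 5, at every report profile it equals $1-1/n$ times the average utility of its promise, plus $1/n$ times its expected payment less cost in the reserve round. We show that truth-telling maximises both terms and makes both non-negative.

The law of $S$ is independent of the reports, so fix $S$, good or not. If $i\in S$, the promise is worth 0. If $i\notin S$, its report affects neither the functions $a_j^{[i]}$ nor the numbers $\lambda_e$ for its own orders. A report that produces $\hat\pi^i$ therefore makes the promise worth $\mathbb E_{\hat\pi^i}F^i+t\,\mathrm{Ent}(\hat\pi^i)$, with $F^i$ evaluated at the true types. Lemma 1 applies.

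In the reserve round, let $z$ be the agent's true least cost and $\hat z$ the reported one. Any workload it is assigned costs at least $z$. Since $\alpha$ is non-increasing, its payment less cost is at most

$$
(\hat z-z)\alpha(\hat z)+\int_{\hat z}^\infty\alpha\le\int_z^\infty\alpha .
$$

Truth-telling attains the right side, which is non-negative.

*Welfare.* Let $K^*$ be optimal. Let $N(S)$ count the requesters who lie in $S$ or have a performer in $S$ under $K^*$. Then $\mathbb EN(S)\le(M+1)\mu n$.

Delete from $K^*$ the orders performed by members of $S$. The result lies in $\mathcal K_S$, and the other performers' workloads are unchanged. Each requester counted by $N(S)$ loses at most 1. When $S$ is good, each other requester loses at most $3M\mu$ through thinning, by Lemma 4. By Lemma 2, a main round with a good sample thus has expected welfare at least

$$
\mathrm{OPT}-N(S)-3M\mu n-7xn .
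$$

Such a round fails to occur with probability at most $1/n+\zeta$, which forgoes at most 2 in expectation.

It remains to count the costs in the other cases. For any $S$, Lemma 1 gives $\mathbb E_{\pi^i}c_i\le n+t\Lambda\le2n$. Samples that are not good therefore contribute expected cost at most $2n^2\zeta\le1$. In the reserve round there are at most $M$ performers, and $z\alpha(z)\le n+t\Lambda+t\le3n$. That round contributes expected cost at most $3M$. The loss is at most

$$
(M+1)\mu n+3M\mu n+\tfrac73\sqrt M\mu n+3M+3\le8M\mu n,
$$

where we used $\mu n>9$. □

### 5.3 The Exponent Cannot Be Reduced

The lower bound uses many panels. A Hadamard matrix lets each panel's opinions affect every client, while keeping the contributions of different panels orthogonal.

**Theorem 4.** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$, every incentive compatible mechanism for the averaging market with $n$ agents and one task has loss at least $\kappa n^{2/3}$.*

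*Proof.* Choose a power of two $q$ with $10q^3<n\le80q^3$, and put $m=q^2$. Let $H$ be an $m\times m$ matrix with entries $\pm1$ and $HH^{\mathsf T}=mI$, as given by Sylvester's construction.

*The market.* There is one performer, together with the following requesters:

- for each $g\le m$, a panel of $4q$ agents with values in $[1-1/n,1]$, and a *rival group* of $4q$ agents with value 1;
- for each $l\le m$ and each sign, a class $(l,\pm)$ of $q$ clients with value 1.

This uses $10q^3+1\le n$ agents. The performer and any remaining agents have value 0. Everyone except the performer has infinite cost for any work.

All agents rate the orders of panels and rival groups at 1. A member $i$ of panel $g$ rates the orders of class $(l,\pm)$ at $(1\pm H_{lg}b_i)/2$. All other opinions are $1/2$. Draw the panels independently, and let $u=(u_1,\dots,u_m)$. An order of class $(l,\pm)$ then succeeds with probability

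$$
\tfrac12\pm\tfrac qn(Hu)_l .
$$

For $s\in\{\pm1\}^m$, let $\sigma_g$ be the sign of $(H^{\mathsf T}s)_g$, counting zero as positive. Let $Y(s)$ contain the orders of the classes $(l,s_l)$ and, for each $g$, those of panel $g$ if $\sigma_g=+1$ and those of its rival group otherwise. The performer's cost is 0 on subsets of the sets $Y(s)$, and infinite elsewhere.

We may assume that the mechanism has finite loss, so it never assigns work of infinite cost. To each outcome attach one $s$ such that $Y(s)$ contains the performer's workload. Lemma 3 applies to panel $g$ with the sign $\sigma_g$. Let $D_g$ be the corresponding quantity, and put $\bar D=\frac1m\sum_gD_g$.

*The loss.* Choosing $s$ to match the signs of $Hu$ shows that $\mathrm{OPT}\ge\frac92qm-1+\frac{q^2}n\|Hu\|_1$. The mechanism's expected welfare is at most $\frac92qm-m\bar D+\frac{q^2}n\mathbb E\langle s,Hu\rangle$. Its loss $L$ therefore satisfies

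$$
L+1\ge m\bar D+\frac{q^2}{n}\,\mathbb E\big[\|Hu\|_1-\langle s,Hu\rangle\big]. \tag{10}
$$

Both terms on the right are non-negative. If $\bar D\ge1/24$, then $L+1\ge q^2/24$.

Suppose instead that $\bar D<1/24$, and put $\nu^2=\mathbb Eu_g^2\ge1/3$. Since $\|H^{\mathsf T}s\|_2=m$, dropping the non-positive terms and applying the Cauchy–Schwarz inequality gives

$$
\langle s,Hu\rangle=\sum_g(H^{\mathsf T}s)_g\,u_g\le m\Big(\sum_gu_g^2\,\mathbf 1[\sigma_gu_g>0]\Big)^{1/2}.
$$

By Jensen's inequality and Lemma 3(b),

$$
\mathbb E\langle s,Hu\rangle\le m\Big(\tfrac12(1+3\bar D)\,m\nu^2\Big)^{1/2}\le\tfrac34\,\nu m^{3/2}.
$$

On the other hand, each $(Hu)_l$ is distributed as a sum of $m$ independent copies of $u_1$. These are symmetric, bounded by 1, and have variance at least $1/3$. By Lindeberg's central limit theorem, $(Hu)_l/(\nu\sqrt m)$ tends in law to a standard normal variable as $q\to\infty$. Its second moment is 1, so its absolute mean tends to $\sqrt{2/\pi}>0.79$. For large $q$, therefore, $\mathbb E\|Hu\|_1\ge0.79\,\nu m^{3/2}$.

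Since $m^{3/2}=q^3\ge n/80$, inequality (10) gives $L+1\ge0.04\,\nu q^2/80$. In both cases $L=\Omega(q^2)=\Omega(n^{2/3})$. □

## 6. Discussion

The GTBM is the fully monitored member of a family of mechanisms that remain incentive compatible and individually rational however little the centre observes. With lotteries and free disposal, the worst-case cost of the missing observations has order $\min(V,\sqrt{V\Delta\ln|\mathcal K|})$. In averaging markets with a fixed number of tasks, the cost per agent falls as $n^{-1/3}$, up to a factor $O(\log^{1/3}n)$. Neither lower bound uses individual rationality or any limit on payments, so subsidies cannot improve these rates. Several questions remain.

- **Budget Balance:** Like the GTBM, our mechanisms may run a deficit. We have not determined the further loss caused by requiring the centre to break even.

- **Computational Cost:** We make no claim of polynomial running time. The personal lotteries involve sums over $\mathcal K$, and the reserve round also averages over samples. It would be useful to identify bidding languages for which these quantities are tractable.

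- **Attitudes to Risk:** Our guarantees hold in expectation over the centre's lottery as well as over task results. An agent may lose money in a particular realisation.

- **Remaining Gaps:** Theorems 3 and 4 differ by a factor of order $\log^{1/3}n$, and the best dependence on the number of tasks is open.
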